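# A SHORT PROOF THAT BACKFITTING CONVERGES FOR PENALIZED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ansley and Kohn (1994) used the alternating projection theorem to study backfitting for additive models with quadratic penalties and finitely many linear observations. We give an elementary proof of their convergence theorems, assuming only that each component space is a Hilbert space under the norm formed from its penalty and its fitted values. The proof follows the increments of the algorithm instead of its errors. The increments are square summable and obey a linear recursion of finite rank, so they decay geometrically. One argument thus shows that a solution exists and that every component converges in norm at a geometric rate, whether or not the solution is unique.

*Mathematics subject classification*: 62G08, 65D10, 65F10.

*Keywords and phrases*: Additive model, backfitting, concurvity, Gauss–Seidel iteration, penalized least squares, smoothing spline.

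## 1. Introduction

In an additive model each response is made up of $m$ unknown components and an error,

$$y(i)=\sum_{j=1}^m \gamma_{ij}(f_j)+e(i),\qquad i=1,\dots,n, \tag{1.1}$$

where the $\gamma_{ij}$ are known linear functionals, usually evaluations at design points. Backfitting minimizes a penalized sum of squares over $f_1,\dots,f_m$ one at a time, in cyclic order. The problem is called degenerate if it has more than one minimizer.

Buja, Hastie and Tibshirani (1989) proved convergence of the fitted vectors for symmetric smoother matrices with eigenvalues in $[0,1]$. They show that the normal equations are consistent, and then control the powers of the iteration matrix by a semi-norm descent principle. Ansley and Kohn (1994) proved convergence of the components themselves, as elements of Hilbert spaces. They adjoin the residuals to the components, identify each step with a projection, compute the intersection of the ranges, and apply the theorem of Halperin (1962). Degeneracy is handled by passing to a quotient space and then returning from it. A third route is to reduce to finite dimensions, as in Kimeldorf and Wahba (1971), and invoke the theorem of Keller (1965) on consistent semidefinite systems. Each of these arguments needs a solution to be available first, and each must deal with the directions in which the criterion is flat.

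This paper proves both theorems of Ansley and Kohn, their Theorems 2.1 and 3.1, without either of these steps. Completing a square shows that a cycle of backfitting lowers the criterion by exactly the squared distance moved. That distance is measured in a true norm, even in the degenerate case. As the criterion is nonnegative, the increments tend to zero, and the following fact of linear algebra then gives convergence.

**THEOREM 1.1.** *Let $L$ be a linear map of finite rank on a real normed space, and let $x^{(N+1)}=Lx^{(N)}+b$ for $N\ge0$. If $x^{(N+1)}-x^{(N)}\to0$, then there is a point $\hat x=L\hat x+b$ such that $\|x^{(N)}-\hat x\|\le C\rho^N$ for some constants $C$ and $\rho<1$.*

We call such convergence geometric, allowing the constants to depend on the sequence. The whole convergence proof consists of Theorem 1.1, proved in a few lines in the appendix, and Lemmas 2.1 and 2.2. Its only tool beyond finite dimensional linear algebra is the Riesz representation theorem.

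The ingredients are classical, and we claim only the short proof obtained by combining them. The descent identity is the usual one for Gauss–Seidel iteration; see Ostrowski (1954), Keller (1965) and, for a general form, Park (2026). Theorem 1.1 belongs to the theory of singular stationary iterations, for which see Dax (1990). A close relative is Corollary 3.6 of Bauschke, Lukens and Moursi (2016), which assumes that $L$ is nonexpansive and that a fixed point exists. Geometric convergence of coordinate descent without uniqueness is also known in finite dimensions (Luo and Tseng, 1992).

Section 2 contains the proof and draws the conclusions for the nondegenerate case. It also shows that a remark of Ansley and Kohn on exact observations needs a restriction. Section 3 reads off the degenerate case from the same lemmas.

## 2. Nondegenerate Case

For $j=1,\dots,m$, let $F_j$ be a real linear space with a semi-inner product and associated semi-norm $\|\cdot\|_{0j}$. Put $F=F_1\times\cdots\times F_m$ and

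$$\Gamma_jf_j=\{\gamma_{1j}(f_j),\dots,\gamma_{nj}(f_j)\}',\qquad \Gamma f=\sum_j\Gamma_jf_j .$$

Writing $|\cdot|$ for Euclidean length, the criterion to be minimized over $F$ is

$$J(f)=|y-\Gamma f|^2+\sum_j\|f_j\|_{0j}^2 . \tag{2.1}$$

Define

$$\|f_j\|_j^2=\|f_j\|_{0j}^2+|\Gamma_jf_j|^2,\qquad \|f\|^2=\sum_j\|f_j\|_j^2,\qquad \|f\|_F^2=\sum_j\|f_j\|_{0j}^2+|\Gamma f|^2 .$$

By the Cauchy–Schwarz inequality, $\|f\|_F^2\le m\|f\|^2$.

**ASSUMPTION 2.1.** For each $j$, $\|\cdot\|_j$ is a norm under which $F_j$ is a Hilbert space.

**ASSUMPTION 2.2.** If $\|f\|_F=0$, then $f=0$.

Assumption 2.1 is the hypothesis of Theorem 3.1 of Ansley and Kohn (1994), and the hypotheses of their Theorem 2.1 imply both assumptions. The three lemmas below use Assumption 2.1 alone. It makes $\|\cdot\|$ a norm on $F$.

Step $j$ of backfitting minimizes $J$ over $f_j$ with the other components held fixed. A cycle consists of steps $1,\dots,m$ and takes $f$ to $Bf$. The iterates are $f^{(N)}=B^Nf^{(0)}$.

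**LEMMA 2.1.** *Under Assumption 2.1 each step has a unique solution, $B$ is an affine map whose linear part has finite rank, and*

$$J(f)-J(Bf)=\|f-Bf\|^2,\qquad f\in F. \tag{2.2}$$

PROOF. Since $|\Gamma_jf_j|\le\|f_j\|_j$, the map $\Gamma_j$ has an adjoint $\Gamma_j^*:\mathbb R^n\to F_j$. With $r=y-\sum_{l\ne j}\Gamma_lf_l$,

$$J(f)=\|f_j\|_j^2-2r'\Gamma_jf_j+c=\|f_j-\Gamma_j^*r\|_j^2+\tilde c, \tag{2.3}$$

where $c$ and $\tilde c$ do not involve $f_j$. So step $j$ replaces $f_j$ by $\Gamma_j^*r$, and lowers $J$ by the squared norm of the change. A cycle updates each component once, and adding the $m$ decreases gives (2.2). Each step is affine, and $Bf$ lies in the finite dimensional space $\Gamma_1^*\mathbb R^n\times\cdots\times\Gamma_m^*\mathbb R^n$. ∎

**LEMMA 2.2.** *Under Assumption 2.1, for every $y$ and $f^{(0)}$ the iterates converge geometrically in $\|\cdot\|$ to a point $\hat f$ satisfying*

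$$J(\hat f+h)=J(\hat f)+\|h\|_F^2,\qquad h\in F. \tag{2.4}$$

PROOF. By (2.2) and $J\ge0$,

$$\sum_{N\ge0}\|f^{(N+1)}-f^{(N)}\|^2\le J(f^{(0)}).$$

Hence Theorem 1.1 applies, and $f^{(N)}$ converges geometrically to a point $\hat f=B\hat f$. Because a cycle updates each component only once, no step moves $\hat f$.

Expand $J(\hat f+h)=J(\hat f)+\ell(h)+\|h\|_F^2$, where $\ell$ is linear. If $h$ has just one nonzero component, then $J(\hat f+th)$ is least at $t=0$, so $\ell(h)=0$. Such $h$ span $F$, and therefore $\ell=0$. ∎

This completes the proof that backfitting converges to a minimizer. Ansley and Kohn also state their result in terms of operators, and we now translate it into that form. On $H=\mathbb R^n\times F$ put

$$\mu(\epsilon,f)=\epsilon+\Gamma f,\qquad \|(\epsilon,f)\|_H^2=|\epsilon|^2+\sum_j\|f_j\|_{0j}^2+|\mu(\epsilon,f)|^2,$$

and let $K$ be the kernel of $\mu$. Their operator $T_j$ alters only $\epsilon$ and $f_j$, and makes $\|\cdot\|_H$ as small as possible while preserving $\mu$. Put $T=T_m\cdots T_1$. When $\|\cdot\|_H$ is a norm, their operator $P$ is the orthogonal projection onto $K^\perp$, the span of the representers of the coordinates of $\mu$.

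**LEMMA 2.3.** *Suppose Assumption 2.1 holds and $(\epsilon,f)\in H$. Let $f^{(N)}\to\hat f$ be the iterates from $f^{(0)}=f$ for the data $y=\mu(\epsilon,f)$, and put $\hat u=(y-\Gamma\hat f,\hat f)$. Then $\hat u\perp K$, $(\epsilon,f)-\hat u\in K$, and*

$$\|T^N(\epsilon,f)-\hat u\|_H=\|f^{(N)}-\hat f\|_F .$$

This is a change of notation, which is checked in the appendix.

**THEOREM 2.1.** *Suppose Assumptions 2.1 and 2.2 hold. Then*

(i) *$J$ has exactly one minimizer;*

(ii) *from every starting point, backfitting converges to it geometrically in $\|\cdot\|$, and hence in $\|\cdot\|_F$;*

(iii) *$\|(T^N-P)(\epsilon,f)\|_H\to0$ for every $(\epsilon,f)\in H$.*

PROOF. Parts (i) and (ii) follow from Lemma 2.2, since $\|h\|_F>0$ in (2.4) when $h\neq0$. Assumption 2.2 also makes $\|\cdot\|_H$ a norm, so $\hat u=P(\epsilon,f)$ in Lemma 2.3, which gives (iii). ∎

Ansley and Kohn remark that their Theorem 2.1 extends to problems with additional exact observations. Write these as

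$$\Lambda f=\sum_j\Lambda_jf_j=w, \tag{2.5}$$

with $\Lambda_j:F_j\to\mathbb R^s$ linear, and carry out each step subject to (2.5). Add $|\Lambda_jf_j|^2$ to $\|f_j\|_j^2$, add $|\Lambda f|^2$ to $\|f\|_F^2$, and append $\Lambda f$ to $\mu$.

**COROLLARY 2.1.** *Suppose Assumption 2.1 holds for the enlarged norms and $f^{(0)}$ satisfies (2.5). Then constrained backfitting converges geometrically to a minimizer of $J$ over*

$$A=\{f:\Lambda_jf_j=\Lambda_jf_j^{(0)},\ j=1,\dots,m\}.$$

*If each equation in (2.5) involves only one component, then $A$ is the whole constraint set. If also Assumption 2.2 holds for the enlarged $\|\cdot\|_F$, then Theorem 2.1 holds for the constrained problem, with starting points satisfying (2.5).*

The proof is in the appendix. The corollary covers periodic splines, as in their Example 2.2. For constraints that link components, like the one in their Example 2.3, the remark is false in general.

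**EXAMPLE 2.1.** Take $F_1=F_2=\mathbb R$ and $J(f)=(3-f_1-f_2)^2+f_1^2+f_2^2$, with the exact observation $f_1-f_2=0$. Neither component can move while the other is fixed. Backfitting started at $(0,0)$ therefore stays there, although the constrained minimizer is $(1,1)$.

## 3. Degenerate Case

We now drop Assumption 2.2. Let

$$Z=\{z\in F:\|z\|_F=0\}=\{z\in F:\Gamma z=0\text{ and }\|z_j\|_{0j}=0\text{ for all }j\}.$$

The elements of $H$ with zero semi-norm form the subspace $\{0\}\times Z$. The quotient $H^*$ of $H$ by this subspace is an inner product space on which $\mu$ is well defined, and $P$ now denotes the projection in $H^*$ onto the orthogonal complement of the kernel of $\mu$. The quotient is needed only to state part (ii) below.

**THEOREM 3.1.** *Suppose Assumption 2.1 holds. Then*

(i) *$J$ has a minimizer, and the minimizers form a single coset of $Z$;*

(ii) *$T$ is well defined on $H^*$, and $T^N$ converges strongly to $P$ there;*

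(iii) *from every $f^{(0)}\in F$, backfitting converges geometrically in $\|\cdot\|$ to a single minimizer $\hat f\in F$. For $z\in Z$, the limit from $f^{(0)}+z$ is $\hat f+z$.*

PROOF. Part (i) and the first assertion of (iii) are contained in Lemma 2.2. If $z\in Z$, then $J(f+z)=J(f)$ for all $f$ and $y$, so each step makes the same change to $f+z$ as to $f$. This gives the rest of (iii) and shows that $T$ is well defined on $H^*$. By Lemma 2.3, the class of $\hat u$ is the projection of the class of $(\epsilon,f)$, and (ii) follows. ∎

Part (iii) is the point at which increments are most useful. Ansley and Kohn infer it from the monotone decrease of $\|T^N(\epsilon,f)\|_H$, but this semi-norm cannot detect motion along $Z$. The norm in (2.2) does detect it.

The matrix result of Buja *et al.* (1989, Theorem 9) is a special case, and the consistency of their normal equations comes with it.

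**COROLLARY 3.1.** *Let $S_1,\dots,S_m$ be symmetric $n\times n$ matrices with eigenvalues in $[0,1]$. From any starting vectors, the cyclic updates $f_j\leftarrow S_j(y-\sum_{l\ne j}f_l)$ converge geometrically to a solution of the equations $f_j=S_j(y-\sum_{l\ne j}f_l)$, $j=1,\dots,m$.*

PROOF. Let $F_j$ be the range of $S_j$, which contains $f_j$ after one cycle, and let $\Gamma_j$ be its inclusion in $\mathbb R^n$. On $F_j$ put $\|h\|_{0j}^2=h'(S_j^+-I)h\ge0$, where $S_j^+$ is the Moore–Penrose inverse. Then $\|h\|_j^2=h'S_j^+h$, so Assumption 2.1 holds and $\Gamma_j^*=S_j$. Now apply Lemma 2.2. ∎

**EXAMPLE 3.1.** Cubic splines. Let each $F_j$ consist of the functions on $[0,1]$ with square integrable second derivative. Take $\gamma_{ij}(f_j)=f_j(x_{ij})$ and $\|f_j\|_{0j}^2=\lambda_j^{-1}\int_0^1(f_j'')^2$ with $\lambda_j>0$. Suppose each covariate takes at least two distinct values. Then $\|\cdot\|_j$ is equivalent to the usual Sobolev norm, so Assumption 2.1 holds. Assumption 2.2 fails for $m\ge2$, because a constant can be moved from one curve to another. Theorem 3.1 nevertheless shows that each fitted curve converges uniformly on $[0,1]$ at a geometric rate, as does its first derivative.

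## Appendix: Proofs

PROOF OF THEOREM 1.1. The increments $d_N=x^{(N+1)}-x^{(N)}$ satisfy $d_{N+1}=Ld_N$. Their span $W$ is therefore invariant under $L$, and it is finite dimensional because $L$ has finite rank. For each $i$ we have $L^Nd_i=d_{N+i}\to0$. Thus $L^N\to0$ on a basis of $W$, and some power $L^k$, $k\ge1$, has operator norm at most $\frac12$ on $W$. Hence

$$\|d_{N+k}\|\le\tfrac12\|d_N\|,\qquad N\ge0.$$

So $\sum_Nd_N$ converges in $W$, and $\hat x=x^{(0)}+\sum_Nd_N$ satisfies $\|x^{(N)}-\hat x\|=O(2^{-N/k})$. As $L$ is continuous on $W$, we have $L\hat x+b=x^{(1)}+\sum_Nd_{N+1}=\hat x$. ∎

PROOF OF LEMMA 2.3. The map $u(g)=(y-\Gamma g,g)$ takes $F$ onto $(\epsilon,f)+K$, with $u(f)=(\epsilon,f)$. From the definitions,

$$\|u(g)\|_H^2=J(g)+|y|^2,\qquad \|u(g)-u(h)\|_H=\|g-h\|_F .$$

By the first identity $T_j$ performs step $j$ of backfitting, so $T^N(\epsilon,f)=u(f^{(N)})$. The same identity shows that $\hat u=u(\hat f)$ has least semi-norm in $(\epsilon,f)+K$, and so is orthogonal to $K$. The second identity gives the stated distance. ∎

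PROOF OF COROLLARY 2.1. A constrained step cannot change any $\Lambda_jf_j$. Hence step $j$ minimizes $J$ over the closed affine set $A_j=\{g_j:\Lambda_jg_j=\Lambda_jf_j^{(0)}\}$. The term added to $\|f_j\|_j^2$ is constant on $A_j$, so (2.3) holds there, with the adjoint taken in the new inner product. By Pythagoras' theorem it still holds on $A_j$, with a new $\tilde c$, when $\Gamma_j^*r$ is replaced by its nearest point in $A_j$. That point is an affine function of $r\in\mathbb R^n$. Thus a cycle is again given by an affine map with linear part of finite rank, and (2.2) holds on $A$.

The proof of Lemma 2.2 now gives a limit $\hat f\in A$, and gives (2.4) for all $h$ with $\Lambda_jh_j=0$, $j=1,\dots,m$. If each equation in (2.5) involves one component, these are all the $h$ with $\Lambda h=0$. In that case the proofs of Lemma 2.3 and Theorem 2.1 apply with $g$ restricted to $A$, on which the added term $|\Lambda g|^2$ is constant. ∎
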